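# Estimation of the statentropy under a power remainder condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of Timofeev's β-statentropy from $n$ independent points of a compact metric space. The basic assumption is that the mean radius of balls of measure $t$ follows a power law with relative error $\mathcal O(t^a)$. For every real $\beta$, this assumption alone gives an estimator with mean square error $\mathcal O(n^{-2a/(2a+1)})$.

For $\beta=0$, suppose also that the measure of a ball of radius $u$ lies between constant multiples of $u^\delta$ and $u^d$, and put $\kappa=d/\delta<1$. The error then becomes $\mathcal O(n^{-2a/(2a+1-\kappa)})$ if $2a\ge\kappa$, and $\mathcal O((n\ln n)^{-2a})$ if $2a<\kappa$.

For $\beta=0$ and sufficiently large constants in the assumptions, all three orders are minimax among estimators based on pairwise distances. The last two lower bounds are proved for $d\ge1$, $\delta\ge d+1$.

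## Introduction

Consider independent points $\xi_1,\dots,\xi_n$ with distribution $\mu$ in a compact metric space. Timofeev [Tim06] associated with $\mu$ a family of dimensions $\eta=\eta(\beta)$, called the β-statentropy. He showed that $\eta(0)$ is the Hausdorff dimension when $\mu$ is exact dimensional.

His main result, [Tim06, Theorem 3], gives a nearest neighbor estimator of $1/\eta$ with mean square error $\mathcal O(n^{-c})$. It uses a remainder condition with exponent $a$, two conditions on measures of balls with exponents $d$ and $\delta$, and a condition relating $\eta(2\beta)$ to $\eta(\beta)$. For $\beta=0$ and $\kappa=d/\delta<1$, it allows every $c<\min\{\kappa,2a\}$.

We strengthen this theorem in three ways.

- For all $\beta$, power accuracy can be obtained from the remainder condition alone. The other three conditions are not needed.
- For $\beta=0$ and under Timofeev's hypotheses, the limiting exponent $\kappa$ increases to $2a/(2a+1-\kappa)$ whenever $2a>\kappa$. For example, if $a=1$ and $\kappa=1/2$, it increases from $1/2$ to $4/5$. If $2a<\kappa$, the explicit form of the remainder condition gives the error $(n\ln n)^{-2a}$.
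- For $\beta=0$, we prove matching lower bounds in the classes described in the abstract.

The estimators and theorems are stated in §1, and §2 discusses earlier work. Moment inequalities for the radii of balls are proved in §3. The upper bounds follow in §4 and the lower bounds in §5.

## §1. Notation, estimators, and the main results

Let $(\Omega,\rho)$ be a compact metric space of diameter at most 1 with a Borel probability measure $\mu$. We write $\mathsf E$ and $\mathsf D$ for mean and variance, $\|\cdot\|_q$ for the norm in $L^q(\mu)$, and $\ln_+=\max\{\ln,0\}$. Positive constants $c,C$ may change from line to line.

### 1.1. The statentropy and the remainder condition

Let $B(x,u)$ be the closed ball, and put
$$p(x,u)=\mu(B(x,u)),\qquad \nu(t,x)=\min\{u\ge0:p(x,u)\ge t\},\quad 0<t\le1.$$
For $t>1$ we set $\nu(t,x)=1$. Fix $\beta\in\mathbb R$. Let $\gamma(u)=u^\beta/\beta$ if $\beta\ne0$, and $\gamma(u)=\ln u$ if $\beta=0$. The mean radius $\chi$ and the statentropy are defined by
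$$\gamma(\chi(t))=\int_\Omega\gamma(\nu(t,x))\,d\mu(x),\qquad \eta=\lim_{t\to0}\frac{\ln t}{\ln\chi(t)}.$$
We put $\theta=1/\eta$ and $\sigma=\beta\theta$.

Fix $a>0$ and $M>1$, and assume throughout that $M^{-1}\le\theta\le M$. The *remainder condition* is that, for some $|A|\le M$,
$$|\ln\chi(t)-\theta\ln t-A|\le Mt^a,\qquad 0<t\le1. \tag{A}$$
This is condition (1.22) of [Tim06] with the constants displayed.

Fix an integer $k\ge1$ with $k+2\sigma\ge3$. Any $k\ge3+2M|\beta|$ will do, as will any $k$ satisfying (1.18) of [Tim06]. Put $\chi_0(t)=e^At^\theta$ and
$$f_{m,l}(t)=(m-1)\binom{m-2}{l-1}t^{l-1}(1-t)^{m-1-l}.$$
Condition (A) implies its averaged form
$$\int_0^1\bigl(\gamma(\chi)-\gamma(\chi_0)\bigr)f_{m,l}\,dt=\mathcal O(m^{-\sigma-a}),\qquad l=k,k+1. \tag{A′}$$
Condition (1.20), used in Theorem 3 of [Tim06], also implies (A′); see Remark 3 and formula (4.21) there.

### 1.2. The estimators

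In a sample of size $m$, let $R_{i,l}$ be the $l$th smallest distance from $\xi_i$ to the other points. Define
$$U_{m,l}=\frac1m\sum_{i=1}^mR_{i,l}^\beta,\qquad V_{m,l}=\frac lm\sum_{i=1}^m\bigl(\gamma(R_{i,l+1})-\gamma(R_{i,l})\bigr).$$
Timofeev's estimator of $\theta$ is $V_{n,k}/U_{n,k}$.

Our estimator $\hat\theta_n$ is the point of $[M^{-1},M]$ nearest to a ratio $V/U$. If $U\le0$, we set $\hat\theta_n=1$. We use two choices of $U$ and $V$.

- For the *grouped estimator*, form $\lfloor n/m\rfloor$ disjoint groups of $m$ points and average $U_{m,k}$ and $V_{m,k}$ over the groups. This requires $\mathcal O(nm)$ distances.
- For the *weighted estimator*, take $U=\sum_{l=k}^Kc_lU_{n,l}$ and $V=\sum_{l=k}^Kc_lV_{n,l}$. Here $K=\mathcal O(\ln n)$, and the weights are given in Subsection 4.3.

### 1.3. Accuracy of the estimators

**Theorem 1.** *Let $\beta\in\mathbb R$, and suppose that (A) holds. The grouped estimator with $m=\lceil n^{1/(2a+1)}\rceil$ satisfies*
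$$\mathsf E(\hat\theta_n-\theta)^2\le Cn^{-2a/(2a+1)},$$
*where $C$ depends only on $\beta,a,M,k$. The same bound holds under (A′), with a constant that also depends on the space and the measure.*

Further information about the space improves this rate. We shall use the bounds
$$M^{-1}u^\delta\le p(x,u)\le Mu^d,\qquad x\in\operatorname{supp}\mu,\quad0<u\le1, \tag{1.1}$$
where $0<d<\delta$. We also use their integral counterparts, with $d,\delta>0$ and $u\to0$:
$$\int p(x,u)\,d\mu=\mathcal O(u^d),\qquad \int e^{-u^{-\delta}p(x,u)}\,d\mu=\mathcal O(u^q)\quad\text{for every }q. \tag{1.2}$$
These are (1.19) and (1.15)–(1.16) of [Tim06], respectively. Put
$$F_t(x)=\begin{cases}\nu(t,x)^\beta,&\beta\ne0,\\ \ln\bigl(\nu(2t,x)/\nu(t,x)\bigr),&\beta=0.\end{cases}$$

The space has the *Nagata property* if there is $N$ such that, for any points $y,x_0,\dots,x_N$, some $i\ne j$ satisfy $\rho(x_i,x_j)\le\max\{\rho(x_i,y),\rho(x_j,y)\}$. Ultrametric spaces and subsets of finite-dimensional normed spaces have this property.

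Call $\kappa\in[0,1]$ *admissible* in each of the following cases:

- **(i)** $\kappa=0$.
- **(ii)** Condition (1.1) holds, $\beta>-d$, and $\kappa\le(d+\beta)/\delta-\sigma$.
- **(iii)** Condition (1.2) holds, $\beta=0$, and $\kappa<\min\{1,d/\delta\}$.
- **(iv)** The Nagata property holds, and $\|F_t\|_2^2\le Mt^{2\sigma+\kappa-1}$ for $0<t\le1$.

Define
$$\Delta_n(a,\kappa)=\begin{cases}n^{-2a/(2a+1-\kappa)},&2a\ge\kappa,\\(n\ln n)^{-2a},&2a<\kappa.\end{cases}$$

**Theorem 2.** *Suppose that (A) holds and $\kappa$ is admissible. Use the grouped estimator with $m=\lceil n^{1/(2a+1-\kappa)}\rceil$ if $2a\ge\kappa$, and the weighted estimator otherwise. Then*
$$\mathsf E(\hat\theta_n-\theta)^2\le C\Delta_n(a,\kappa),$$
*where $C$ depends only on the parameters and constants in the assumptions.*

*If (A) is replaced by (A′), the bound remains true for $2a\ge\kappa$. For $2a<\kappa$, the grouped estimator with $m=n$ then has error $\mathcal O(n^{-2a})$. In these two assertions the constants may depend on the space and the measure.*

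Let $\mathcal P(a,M)$ consist of all triples $(\Omega,\rho,\mu)$ satisfying (A) with $\beta=0$. Let $\mathcal P(a,M,d,\delta)$ be the subclass satisfying (1.1). For a class $\mathcal P$, put
$$\mathcal R_n(\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}\mathsf E(\hat\theta-\theta)^2,$$
where $\hat\theta$ ranges over all measurable functions of the matrix $(\rho(\xi_i,\xi_j))_{i,j\le n}$.

**Theorem 3.** *Let $\beta=0$, $a>0$, $d\ge1$, and $\delta\ge d+1$. For every sufficiently large $M$, as $n\to\infty$,*
$$\mathcal R_n(\mathcal P(a,M))\asymp n^{-2a/(2a+1)},\qquad \mathcal R_n(\mathcal P(a,M,d,\delta))\asymp\Delta_n(a,d/\delta).$$

Every ratio $d/\delta\in(0,1)$ occurs in Theorem 3. We do not claim optimality for $\beta\ne0$.

## §2. Earlier estimators

### 2.1. Statentropy and entropy

The closest work is [Tim06]. Besides (1.2), it assumes
$$\beta/\eta(2\beta)-\beta/\eta(\beta)\ge(b-1)/2,\qquad b>0. \tag{2.1}$$
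Its Theorem 2 asserts that the relative variance of the nearest neighbor statistic is $\mathcal O(n^{-c})$ for $c<\min\{1,b,d/\delta\}$.

On a space with the Nagata property, these hypotheses make every $\kappa<\min\{1,b\}$ admissible in case (iv), with $M$ large. For $\beta\ne0$ this follows from the definition of $\eta(2\beta)$, and for $\beta=0$ from (3.2) below. In general metric spaces, the asserted variance bound can fail for $\beta>1$; see Subsection 4.4. This is why our exponent in case (ii) depends on $\beta$. We do not use the variance bound of [Tim06].

Later papers improved the variance of entropy estimators on sequence spaces [KT08], computed the bias for Markov measures [Tim10], and reduced the bias by a choice of metric [Tim13]. These results concern special spaces and measures, for which (A) need not hold.

### 2.2. Dimension of a manifold

For $\beta=0$, the statistic $V_{n,k}$ is related to the estimator of Levina and Bickel [LB04]. Recent work treats consistency [OBRS26] and bias correction [DDSC26] for densities on manifolds. Minimax bounds are known for the integer dimension of a manifold [KRW16] and for a local dimension at a fixed scale [SJK26]. We know of no earlier minimax rate under (A).

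### 2.3. Sources of the methods

Variance bounds for nearest neighbor sums usually combine the Efron–Stein inequality with a bound on the degrees in the neighbor graph; see [SP16]. Our case (iv) follows that method. For the role of the Nagata property, see [CKP20]. Cases (i)–(iii) have no such degree bound.

Averaging nearest neighbor rules over groups is studied in [RK22]. Weighting different neighbor orders is used in [BSY19].

The rate in Theorem 1, and the idea of changing a power law only below a threshold, have their counterpart in the tail index theory of Hall and Welsh [HW84]. The replacement of $n$ by $n\ln n$ is known for functionals of discrete distributions [VV11, WY19]. We take the use of Chebyshev polynomials and matching moments from that subject. The additional task in §5 is to realize the perturbations by metric spaces satisfying (A) and (1.1) at every scale, while controlling the whole distance matrix.

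## §3. Properties of the radii of balls

**Lemma 1.** *Suppose that (A) or (A′) holds and $\kappa$ is admissible. Then*
$$\|F_t\|_1\le Ct^\sigma,\qquad \|F_t\|_2^2\le Ct^{2\sigma+\kappa-1},\qquad0<t\le2. \tag{3.1}$$

*Proof.* Under (A) the first inequality is immediate. Suppose that (A′) holds. Formulas (4.4) and (4.5) below, which do not use this lemma, give $\mathsf EU_{m,k}+\mathsf EV_{m,k}\le Cm^{-\sigma}$. Let $1/(2m)\le t\le2/m$.

If $\beta\ne0$, the function $\chi^\beta$ is monotone. The density $f_{m,k}$ gives mass at least $c$ to each of $[0,1/(2m)]$ and $[2/m,1]$. Hence $\|F_t\|_1\le C\,\mathsf EU_{m,k}$.

If $\beta=0$, then
$$\mathsf EV_{m,k}=k\int_\Omega\int_0^1\mathsf P\{\operatorname{Bin}(m-1,p(x,u))=k\}\frac{du}u\,d\mu(x)\ge c\|F_t\|_1.$$
This proves the first inequality for small $t$. The remaining $t$ are covered by the monotonicity of $\nu$.

We next prove the second inequality in case (i). We may assume that $t\le1$. By the triangle inequality, $\nu(t,\cdot)$ is 1-Lipschitz. In particular, $\nu(t,y)\le2\nu(t,x)$ on the ball $B(x,\nu(t,x))$, which has measure at least $t$.

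If $\beta<0$, integration over this ball gives $2^\beta tF_t(x)\le\|F_t\|_1$. If $\beta=0$ and $F_t(x)\ge\ln2$, then also $\nu(2t,y)\ge\nu(2t,x)/2$ on the ball. Therefore $F_t(x)\le\ln4+t^{-1}\|F_t\|_1$. If $0<\sigma\le1$, then $F_t\le1\le t^{\sigma-1}$. Thus $F_t\le Ct^{\sigma-1}$ whenever $\sigma\le1$, and the required inequality follows.

Let $\sigma>1$. The bound $\|F_s\|_1\le Cs^\sigma$ now holds for all $s>0$. Suppose that $\mu\{F_t>z\}\le s$. If $F_t(x)>2^\beta z$, the ball $B(x,z^{1/\beta})$ lies in $\{F_t>z\}$, so $F_{2s}(x)>z$. Markov's inequality gives
$$\mu\{F_t>2^\beta z\}\le Cs^\sigma/z.$$
Put $z_0=t^{\sigma-1}$. We have shown that a bound $\mu\{F_t>z\}\le Ct(z_0/z)^q$, valid for all $z>0$, implies a bound of the same form with exponent $1+\sigma q$. The bound holds for $q=1$ by Markov's inequality, and hence for $q=1+\sigma+\sigma^2>3$. Integrate $2z\mu\{F_t>z\}$, using the first exponent below $z_0$ and the second above it. This gives $\|F_t\|_2^2\le Ctz_0^2=Ct^{2\sigma-1}$.

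In case (ii) we have $ct^{1/d}\le\nu(t,x)\le Ct^{1/\delta}$ on the support. Thus $\|F_t\|_\infty$ is at most $Ct^{\beta/\delta}$, $C\ln(e/t)$, or $Ct^{\beta/d}$, according as $\beta>0$, $\beta=0$, or $-d<\beta<0$. Each expression is at most $Ct^{(d+\beta)/\delta-1}\le Ct^{\sigma+\kappa-1}$. Multiplying by $\|F_t\|_1$ proves the claim.

The first condition in (1.2) gives $\mu\{\nu(t,\cdot)\le u\}\le Cu^d/t$. For $\beta=0$ it follows that
$$\|F_t\|_q\le\|\ln\nu(t,\cdot)\|_q\le C_q\ln(e/t),\qquad q<\infty. \tag{3.2}$$
This settles case (iii). In case (iv) the inequality is assumed. □

## §4. Properties of the estimators

Sample sizes are assumed to be sufficiently large. For the remaining sizes one may set $\hat\theta_n=1$.

### 4.1. The variance

**Lemma 2.** *Under the assumptions of Lemma 1, for $k\le l\le m/4$,*
$$\mathsf DU_{m,l}+\mathsf DV_{m,l}\le C^lm^{-2\sigma-\kappa}.$$

*Proof.* Put
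$$\varphi(z)=\min\{z,1\}^{(k-1)/2}e^{-z/8},\qquad g(x,u)=\varphi(mp(x,u))u^{\beta-1},\qquad G(x)=\int_0^1g(x,u)\,du.$$
For $m-3\le m'\le m$ and $0\le i\le l$, we have $\mathsf P\{\operatorname{Bin}(m',p)=i\}\le(mp)^ie^{-mp/2}/i!$. Since $z^j/j!\le4^je^{z/4}$, this implies
$$mp\,\mathsf P\{l-2\le\operatorname{Bin}(m',p)\le l\}\le C^l\varphi(mp)^2. \tag{4.1}$$

The integral of $u^{\beta-1}$ over $\{u<1:t\le p(x,u)<2t\}$ is at most $C(F_t(x)+F_{2t}(x))$. Sum over $t=2^{-j}$, $j\ge0$, and apply Lemma 1. The series converge because $(k-1)/2+\sigma-1/2\ge1/2$. We obtain
$$\|G\|_1\le Cm^{-\sigma},\qquad\|G\|_2^2\le Cm^{1-2\sigma-\kappa}. \tag{4.2}$$

Let $S$ be $V_{m,l}$, or $U_{m,l}$ with $\beta\ne0$. (For $\beta=0$ the latter is constant.) Put $Z=mS$, and let $Z'$ be the corresponding sum for $\xi_1,\dots,\xi_{m-1}$. By symmetry, the Efron–Stein inequality [BLM13, Theorem 3.1] gives $\mathsf DZ\le m\mathsf E(Z-Z')^2$.

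For $i<m$, let $N_i(u)$ count the points $\xi_j\in B(\xi_i,u)$ with $j<m$, $j\ne i$. Put
$$I_i=\int_0^1\mathbf1\{\rho(\xi_i,\xi_m)\le u,\ N_i(u)\in\{l-1,l\}\}\,u^{\beta-1}du.$$
The interval $[R_{i,l},R_{i,l+1})$ consists of the radii for which the ball contains exactly $l$ other points. Therefore
$$|Z-Z'|\le I_0+Cl\sum_{i=1}^{m-1}I_i,$$
where $I_0$ is the summand of $Z$ belonging to $\xi_m$.

If $S=U_{m,l}$, then
$$\mathsf EI_0^2=\int_0^1\|F_t\|_2^2f_{m,l}(t)\,dt\le C^lm^{1-2\sigma-\kappa}.$$
If $S=V_{m,l}$, use
$$\mathsf P\{\operatorname{Bin}(m-1,p)=l\}\le mp\,\mathsf P\{\operatorname{Bin}(m-2,p)=l-1\}.$$
Minkowski's integral inequality and (4.1) give $\mathsf EI_0^2\le C^l\|G\|_2^2$. In the same way, $\mathsf EI_1^2\le C^l\|G\|_2^2/m$.

To estimate $\mathsf EI_1I_2$, condition on $\xi_1=x$ and $\xi_2=y$. Consider the events in the two integrands, at radii $u$ and $v$. They are disjoint unless $\rho(x,y)\le u+v$. Their intersection has probability at most the geometric mean of their probabilities, each of which is bounded by (4.1) with $m'=m-3$. Hence $\mathsf EI_1I_2\le C^lJ/m$, where
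$$J=\iint_{\Omega^2}\iint_{(0,1)^2}\mathbf1\{\rho(x,y)\le u+v\}\,g(x,u)g(y,v)\,du\,dv\,d\mu(x)\,d\mu(y).$$
Combining these estimates, we get
$$\mathsf DS\le C^l(m^{-2\sigma-\kappa}+J). \tag{4.3}$$

*Case (i).* Here $J\le\|G\|_1^2\le Cm^{-2\sigma}$.

*Case (ii).* By symmetry, restrict to $v\le u$, so that $x\in B(y,2u)$. Then
$$J\le C\|G\|_1\int_0^1u^{d+\beta-1}e^{-mu^\delta/(8M)}du\le Cm^{-\sigma-(d+\beta)/\delta}\le Cm^{-2\sigma-\kappa}.$$

*Case (iii).* Put $R=m^{-(1-\varepsilon)/\delta}$. By (3.2), $\|G\|_q\le C_q\ln m$. Hölder's inequality and (1.2) bound the part of $J$ with $u,v\le R$ by $C_q(\ln m)^2R^{d(1-1/q)}$. This is $\mathcal O(m^{-\kappa})$ if $\varepsilon$ is small and $q$ is large. The remaining part is at most
$$2\|G\|_1\ln(1/R)\int e^{-mp(x,R)/8}\,d\mu(x).$$
Since $m/8\ge R^{-\delta}$ for large $m$, it decreases faster than every power of $m$.

*Case (iv).* On the indices $i\ge1$ with $I_i>0$, draw an edge $i\to j$ when $i\ne j$ and $\rho(\xi_i,\xi_j)\le\rho(\xi_i,\xi_m)$. Every out-degree is at most $l$. Hence some independent set contains at least a fraction $1/(2l+1)$ of the vertices. By the Nagata property, an independent set has at most $N$ elements. Thus $(\sum_{i\ge1}I_i)^2\le N(2l+1)\sum_{i\ge1}I_i^2$, and (4.3) holds without the term $J$. □

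### 4.2. Proof of Theorems 1 and 2 for the grouped estimator

Given $\xi_i=x$, the distance $R_{i,l}$ has the law of $\nu(T,x)$, where $T$ has density $f_{m,l}$. This is the quantile transformation, which also applies when there are ties. Moreover, $(tf_{m,l})'=l(f_{m,l}-f_{m,l+1})$.

Consider finite sums $U=\sum c_lU_{m,l}$, $V=\sum c_lV_{m,l}$, and $f=\sum c_lf_{m,l}$ over $k\le l\le m/4$. Then
$$\mathsf EU=\int_0^1\chi^\beta f\,dt,\qquad\mathsf EV=-\int_0^1\gamma(\chi)(tf)'\,dt. \tag{4.4}$$
Integration by parts gives $-\int\gamma(\chi_0)(tf)'dt=\theta\int\chi_0^\beta f\,dt$. The boundary terms vanish because $k+\sigma>0$ and $f(1)=0$. Consequently,
$$\mathsf EV-\theta\,\mathsf EU=-\int_0^1\bigl(\gamma(\chi)-\gamma(\chi_0)\bigr)\bigl((tf)'+\sigma f\bigr)\,dt. \tag{4.5}$$

For any $U,V$ with $\mathsf EU>0$, the truncated ratio satisfies
$$\mathsf E(\hat\theta_n-\theta)^2\le C\,\frac{\mathsf DU+\mathsf DV+(\mathsf EV-\theta\,\mathsf EU)^2}{(\mathsf EU)^2}. \tag{4.6}$$
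Indeed, on $\{U\ge\mathsf EU/2\}$ the error is at most $2|V-\theta U|/\mathsf EU$. On the complement it is at most $M$, and Chebyshev's inequality applies.

For the grouped estimator, (A′), (4.4), and (4.5) give
$$\mathsf EU\asymp m^{-\sigma},\qquad\mathsf EV-\theta\,\mathsf EU=\mathcal O(m^{-\sigma-a}).$$
The groups are independent, so Lemma 2 and (4.6) yield
$$\mathsf E(\hat\theta_n-\theta)^2\le C\left(m^{-2a}+\frac{m^{1-\kappa}}n\right). \tag{4.7}$$
The stated choices of $m$ prove Theorem 1 and all assertions of Theorem 2 about the grouped estimator. □

By (4.7), the choice $m=\lceil\sqrt n\rceil$ gives power accuracy even when $a$ is unknown.

### 4.3. Proof of Theorem 2 for the weighted estimator

Let $2a<\kappa$. Fix an even integer $q\ge k+M|\beta|+a+2$. For a small $\varepsilon>0$, to be chosen below, put
$$\ell=\lceil\varepsilon\ln n\rceil,\qquad K=k+q(\ell-1),\qquad\lambda=12q\ell/n,\qquad\tau=\lambda/\ell^2.$$
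Thus $\tau\asymp(n\ln n)^{-1}$. Let $T_\ell$ be the Chebyshev polynomial, and define
$$Q(z)=\frac{1-T_\ell(1-2z)}{2\ell^2z},\qquad f(t)=\tau^{-k}t^{k-1}Q(t/\lambda)^q(1-t)^{n-1-K}.$$
The weights are determined by the expansion $f=\sum_{l=k}^Kc_lf_{n,l}$.

We first show that this expansion exists and that
$$\sum_l|c_l|\le\ell^{2k}6^{q\ell}. \tag{4.8}$$
Let $k\le j\le K$. Multiplication by $(t+(1-t))^{K-j}$ expresses $t^{j-1}(1-t)^{n-1-K}$ as a nonnegative combination of $f_{n,j},\dots,f_{n,K}$. The coefficients sum to its integral, which is at most $(2K/n)^j\le\lambda^j$. The absolute values of the coefficients of $Q$ sum to at most $T_\ell(3)\le6^\ell$. This proves (4.8).

Write $z=t/\lambda$ and $v=t/\tau=\ell^2z$. We have
$$Q(\sin^2\phi)=\left(\frac{\sin\ell\phi}{\ell\sin\phi}\right)^2,\qquad zQ'(z)=\ell^{-2}T_\ell'(1-2z)-Q(z).$$
For $z\le1$, it follows that $0\le Q(z)\le\min\{1,1/v\}$ and $|zQ'(z)|\le2$. Also, $Q(z)\ge4/\pi^2$ for $v\le1$. For $z\ge1$, the bounds $|T_\ell(x)|\le(2|x|)^\ell$ and $|T_\ell'(x)|\le\ell^2(2|x|)^\ell$, valid for $|x|\ge1$, give $|Q|+|zQ'|\le3(4z)^\ell$.

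Next, $(1+nt)(1-t)^{n-2-K}\le Ce^{-nt/4}$. For $z\ge1$,
$$(4z)^{q\ell}e^{-nt/4}\le e^{-q\ell z}\le C(\ell z)^{-2q}\le Cv^{-q}.$$
Therefore, on all of $[0,1]$,
$$|f(t)|+|(tf(t))'|\le C\tau^{-1}v^{k-1}(1+v)^{1-q}.$$

By (A), $|\gamma(\chi)-\gamma(\chi_0)|\le Ct^{\sigma+a}$. Hence (4.5) gives $|\mathsf EV-\theta\,\mathsf EU|\le C\tau^{\sigma+a}$. Since $f\ge0$ on $[0,1]$ and $f\ge c/\tau$ on $[\tau/2,\tau]$, we also have $\mathsf EU\ge c\tau^\sigma$.

Finally, Lemma 2 and (4.8) give $\mathsf DU+\mathsf DV\le C^\ell n^{-2\sigma-\kappa}$. As $n\tau=12q/\ell$, inequality (4.6) becomes
$$\mathsf E(\hat\theta_n-\theta)^2\le C\tau^{2a}+C^\ell n^{-\kappa},$$
with $C$ independent of $\varepsilon$. Choose $\varepsilon\ln C<\kappa-2a$. Theorem 2 follows. □

### 4.4. An example with $\beta>1$

From now on, $\mathbb T=\mathbb R/\mathbb Z$ and $|z|=2\operatorname{dist}(z,\mathbb Z)$ for $z\in\mathbb T$. Thus $\{|z|\le t\}$ has Lebesgue measure $t$ for $t\le1$.

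For $j\ge1$, let $Y_j$ consist of $2^j$ circles, each with uniform measure of mass $4^{-j}$ and metric $2^{-j-1}|z-z'|$. One circle, the *hub*, is at distance $2^{-j-1}$ from the others. The others are at mutual distance $2^{-j}$. Put $Y_i$ and $Y_j$ at distance $2^{-\min\{i,j\}}$, and add the limit point.

Condition (1.1) holds with $d=1$ and $\delta=2$, so (1.2) holds with any $\delta>2$. For $\beta>1$,
$$\chi(t)^\beta\asymp\sum_{4^{-j}\ge t}2^{-j}(2^jt)^\beta+\sum_{4^{-j}<t}2^{-j}\max\{2^{-j},t\}^\beta\asymp t^{(1+\beta)/2}.$$
Hence $\sigma=(1+\beta)/2$, and (2.1) holds with $b=1/2$.

Take $m=4^j$. Let $I(y)$ be the mean decrease of $R_{1,k}^\beta$ caused by adding $\xi_m=y$. With probability at least $c2^{-j}$, the point $\xi_1$ lies on a non-hub circle of $Y_j$ with exactly $k-1$ companions, and none of $\xi_1,\dots,\xi_{m-1}$ lies on the hub. Thus $I(y)\ge cm^{-\sigma}$ on this hub, which has mass $1/m$. On the other hand, symmetry gives
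$$\int I\,d\mu\le\frac k{m-1}\mathsf ER_{1,k+1}^\beta=\mathcal O(m^{-1-\sigma}).$$
The contribution of $\xi_m$ itself to $\mathsf E(U_{m,k}\mid\xi_m)$ is uniformly $\mathcal O(m^{-1-\beta/2})=o(m^{-\sigma})$. By orthogonality of the projections on the individual points,
$$\mathsf DU_{m,k}\ge m\,\mathsf D\bigl(\mathsf E(U_{m,k}\mid\xi_m)\bigr)\ge cm^{-2\sigma}.$$
The relative variance therefore does not tend to zero, contrary to [Tim06, Theorem 2]. This agrees with case (ii), where $(d+\beta)/\delta-\sigma=0$.

## §5. Lower bounds

The upper bounds in Theorem 3 follow from Theorems 1 and 2. We now prove the lower bounds. Let $\beta=0$ and $\kappa=d/\delta$. To include $\mathcal P(a,M)$, we allow $d=1$, $\delta=\infty$, in which case lower bounds on measures of balls are omitted. Put $s_*=-3\ln n$.

### 5.1. Reduction to two families of spaces

Call a compact metric probability space $X$ of diameter at most 1 *regular* if, for every $x$, the function $u^{-d}p(x,u)$ is nondecreasing on $(0,1]$ and $p(x,u)\ge c_0u^\delta$. The constant $c_0$ must not depend on $n$.

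In such a space, $\nu(1,x)=1$ and $\nu(v^dt,x)\le v\nu(t,x)$ for $v\ge1$. Hence $s\mapsto\ln\nu(e^s,x)$ is nondecreasing, is $1/d$-Lipschitz, and vanishes for $s\ge0$. The same is true of
$$L_X(s)=\int_X\ln\nu(e^s,x)\,d\mu(x).$$

**Lemma 3.** *Suppose that, for each large $n$, there are $\varepsilon\in(0,1]$ and random regular spaces $X^0,X^1$, each taking finitely many values, with the following properties. Put $L=\mathsf EL_{X^0}$.*

1. *With probability tending to 1, for $i=0,1$ there is a number $b_i$ such that*
$$|L_{X^i}(s)-L(s)-i\varepsilon s-b_i|\le Ce^{as},\qquad s_*\le s\le0.$$
2. *The unconditional laws of the distance matrices of $n$ sample points in $X^0$ and $X^1$ are within $1/2$ in total variation.*

*Then, for sufficiently large $M$, the minimax risk is at least $c\varepsilon^2$.*

*Proof.* Put $\theta_0=(1/d+1/\delta)/2$, and fix a small $w\in(0,1/2)$. Give $X=X^i$ mass $w$. At distance 1 from it, place a uniform circle of mass $1-w$ with metric $\exp\Phi(\ln|z-z'|)$.

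The continuous function $\Phi$ vanishes on $[0,\infty)$. Elsewhere it is defined, through $\Psi(s)=(1-w)\Phi(s-\ln(1-w))$, by
$$\Psi'(s)=\begin{cases}\theta_0-wL'(s-\ln w),&s_*+\ln w<s<\ln(1-w),\\ \theta_0+iw\varepsilon-wL_X'(s-\ln w),&s<s_*+\ln w.\end{cases}$$
For small $w$ we have $1/\delta<\Phi'=\theta_0+\mathcal O(w)<1/d\le1$ almost everywhere on the negative half-line. Thus $\phi(t)=\exp\Phi(\ln t)$ increases and $\phi(t)/t$ decreases. Hence $\phi$ is subadditive, and we have indeed defined a metric. Also $t^{1/d}\le\phi(t)\le t^{1/\delta}$, so the resulting space satisfies (1.1) for large $M$.

For this space,
$$\ln\chi(e^s)=wL_X(s-\ln w)+\Psi(s).$$
Below $s_*+\ln w$, this function is affine with slope $\theta_i=\theta_0+iw\varepsilon$. On $[s_*+\ln w,\ln w]$ it equals
$$\theta_0(s-\ln(1-w))+w(L_X-L)(s-\ln w).$$
On the event in assumption 1, this differs from the continuation of the same affine function by $\mathcal O(e^{as}+e^{as_*})=\mathcal O(e^{as})$. The intercept is bounded, because $s=0$ in assumption 1 gives $|b_i|\le C$. On $[\ln w,0]$ all terms are bounded. Hence (A) holds with $\theta=\theta_i$ and a fixed $M$.

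Distances on the added circle depend on $i$ and $X$ only when $|z-z'|<n^{-3}$. Such a pair occurs in the sample with probability at most $1/n$. The number of points falling in $X$ has the same law for both $i$. The two laws of the observed matrix are therefore within $1/2+o(1)$ in total variation.

Any test between them has error probabilities with sum at least $1/2-o(1)$. Apply this to the test that chooses the $\theta_i$ nearest to $\hat\theta$, and discard the exceptional events in assumption 1. Some member of the class then satisfies $\mathsf P\{|\hat\theta-\theta|\ge w\varepsilon/2\}\ge1/5$. □

### 5.2. Proof of Theorem 3 for $2a\ge\kappa$

We change the measure on small hubs which determine the radii of balls around many other points. Put
$$t_0=n^{-1/(2a+1-\kappa)},\qquad s_0=\ln t_0,\qquad\varepsilon=c_1t_0^a,$$
where $c_1>0$ is small. For $0\le j\le\lceil6\ln n\rceil+1$, let
$$t_j=t_0e^{-j/2},\qquad r_j=\tfrac12t_j^{1/\delta},\qquad h_j=t_jr_j^{-d}=2^dt_j^{1-\kappa}.$$

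**The space.** Let $Y_j$ consist of a hub and $\lfloor1/(4(j+1)^2h_j)\rfloor$ further points, called leaves. The hub is a uniform circle of mass $h_j$ with metric $r_j|y-y'|$. Each leaf has mass $h_j$. It lies at distance $r_j(1+|y|)$ from the hub point $y$, and at distance $2r_j$ from the other leaves. This is the path metric obtained by attaching the leaves at $0\in\mathbb T$. The total mass of the leaves is $w_j\asymp(j+1)^{-2}$.

Put $Y_i$ and $Y_j$ at distance $2\max\{r_i,r_j\}$. Give the remaining mass, which exceeds $1/2$ for large $n$, to one point at distance 1 from all others. Denote this space by $Y$. Let $X=\mathbb T\times Y$, with the product measure and the metric $\max\{|z-z'|^{1/d},\rho_Y\}$. Then $p=u^dp_Y$.

The space $X$ is regular, and remains so if the hub measures are given probability densities between $1/2$ and $2$. Only the bound $p_Y\ge cu^{\delta-d}$ for finite $\delta$ needs checking. Note that $h_j\asymp r_j^{\delta-d}$. For a point of $Y_j$ and $u<2r_j$, we have
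$$p_Y\ge ch_ju/r_j\ge cu^{\delta-d},$$
because $\delta-d\ge1$. If $2r_i\le u<2r_{i-1}$ with $1\le i\le j$, the ball contains $Y_i$. If $u\ge2r_0$, it contains $Y_0$. Both cases give the required bound.

**The perturbations.** Let $\mathcal K$ be the set of $2\varepsilon$-Lipschitz functions $\psi$ on $[s_*,s_0]$ with $\psi(s_0)=0$. It is convex and compact in the uniform norm. Extend its elements continuously to $\mathbb R$ by constants, and put
$$\psi_j(s)=w_j^{-1}\psi(s)\max\{0,\,1-2|s-\ln t_j-\tfrac12|\}.$$
Then $\sum_jw_j\psi_j=\psi$ on $[s_*,\infty)$. The function $\psi_j$ is supported in $[\ln t_j,\ln t_j+1]$. Its Lipschitz constant is at most $\varepsilon_j=C\varepsilon(j+1)^3$, and $\max_j\varepsilon_j\to0$.

Define $H_j$ on $[0,1]$ parametrically by
$$\ln(1+v)=\frac{s-\ln t_j}{d+1}+\psi_j(s),\qquad1+H_j(v)=(1+v)e^{-(d+1)\psi_j(s)}, \tag{5.1}$$
where $0\le s-\ln t_j\le(d+1)\ln2$. Since $(d+1)\ln2>1$, we have $H_j(0)=0$ and $H_j(1)=1$. Moreover, $H_j'=1+\mathcal O(\varepsilon_j)$ almost everywhere. Let $X_\psi$ be obtained by giving the $j$th hub the measure $h_jH_j'(|y|)\,dy$. The choice $\psi=0$ gives $X$.

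For a point over a leaf of $Y_j$, the ball of radius $r_j(1+v)$, $0\le v<1$, has measure $t_j(1+v)^d(1+H_j(v))$. By (5.1), this equals $e^s$. Balls of other radii keep their measures. Thus $\ln\nu(e^s,\cdot)$ changes by exactly $\psi_j(s)$ at such a point, and
$$L_{X_\psi}(s)-L_X(s)=\psi(s)+E_\psi(s),\qquad s\ge s_*, \tag{5.2}$$
where $E_\psi$ is the change in the contribution of the hubs.

**The contribution of the hubs.** Consider a point over $y$ in the $j$th hub. Let $P_y(v)$ be the normalized measure of the arc of length $v$ centered at $y$. For $e^s\le t_j$, we have $\nu(e^s,\cdot)=r_jv$, where $t_jv^dP_y(v)=e^s$. Since $vP_y'/P_y=1+\mathcal O(\varepsilon_j)$,
$$\frac{\partial}{\partial s}\ln\nu(e^s,\cdot)=\frac1{d+1}+\mathcal O(\varepsilon_j).$$
For $e^s\ge t_j$, the radius does not depend on $\psi$, and its logarithm is $1/d$-Lipschitz in $s$. In both ranges, the integrating density changes by a factor $1+\mathcal O(\varepsilon_j)$. The Lipschitz constant of $E_\psi$ is therefore at most
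$$C\sum_jh_j\varepsilon_j\le C\varepsilon t_0^{1-\kappa}\le\varepsilon$$
for large $n$.

The map $\psi\mapsto E_\psi$ is continuous in the uniform norm on $[s_*,s_0]$. Indeed, uniform convergence of $\psi$ implies uniform convergence of $H_j$ and $P_y$. The hub measures then converge weakly. For fixed $s$, the functions $\ln\nu(e^s,\cdot)$ are continuous and converge uniformly on the hubs. Thus $E_\psi$ converges pointwise, and the common Lipschitz bound makes the convergence uniform.

Consequently,
$$\psi\longmapsto\varepsilon(s-s_0)-E_\psi(s)+E_\psi(s_0)$$
is a continuous map of $\mathcal K$ into itself. By Schauder's theorem it has a fixed point $\psi$.

For this $\psi$, the difference (5.2) equals $\varepsilon(s-s_0)+E_\psi(s_0)$ on $[s_*,s_0]$. For $s\ge s_0$, it differs from that affine function by at most $2\varepsilon(s-s_0)\le2c_1e^{as}/a$. Thus $X^0=X$ and $X^1=X_\psi$ satisfy assumption 1 of Lemma 3.

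The two measures are defined on the same metric space. Their Kullback–Leibler divergence is at most
$$C\sum_jh_j\varepsilon_j^2\le Cc_1^2t_0^{2a+1-\kappa}=Cc_1^2/n.$$
For small $c_1$, Pinsker's inequality gives assumption 2. The minimax risk is therefore at least $c\varepsilon^2\asymp\Delta_n(a,\kappa)$. □

### 5.3. Proof of Theorem 3 for $2a<\kappa$

Now $a<1/2$. Fix $\zeta>0$ with $a(1+\zeta)<1/2$ and $d(1+\zeta)\le\delta$. Put $K=\lceil6/\zeta\rceil$. Choose integer powers of 2 such that
$$\frac{\ln n}n\le\lambda_0<\frac{2\ln n}n,\qquad20\ln n\le N<40\ln n,\qquad\tfrac12n^{-\zeta/2}<\alpha\le n^{-\zeta/2}.$$
Let $\lambda_j=\alpha^j\lambda_0$, so that $\lambda_K\le n^{-3}$. Put $\tau=\lambda_0/(8N^2)\asymp(n\ln n)^{-1}$.

**Two signed measures.** Lagrange interpolation gives a signed measure $\omega_*$ on $\{2^{-1},\dots,2^{-K}\}$ with
$$\int P\,d\omega_*=P(0)\qquad\text{for all polynomials }P\text{ of degree less than }K.$$
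There is also a signed measure $\omega$ of total variation at most 2 on the grid $\{i/(8N^2):1\le i\le4N^2\}$ with
$$\int P\,d\omega=P(0),\qquad\deg P\le N.$$
Indeed, Markov's polynomial inequality on $[0,1/2]$ reads $\max|P'|\le4N^2\max|P|$. It shows that $|P(0)|$ is at most twice the maximum of $|P|$ on the grid. The Hahn–Banach theorem now gives $\omega$. Both signed measures have total mass 1.

**The spaces.** For $\lambda=\lambda_j$, divide $\mathbb T$ into arcs of length $\lambda$. Assign to each arc a *type* $(x,y)$, where $0<y\le x\le1$ and $x/y$ is an integer. Over this arc, place $x/y$ uniform circles of mass $y\lambda$. If $x<1$, add one *remaining circle* of mass $(1-x)\lambda$.

Map each circle onto its arc $[b,b+\lambda]$ by $\pi(z)=b+\lambda|z|$. The image of the whole measure is Lebesgue measure. Define
$$\rho(z,z')^d=\begin{cases}2\lambda|z-z'|,&z,z'\text{ on the same circle},\\ \max\{2\lambda,|\pi(z)-\pi(z')|\},&\text{otherwise}.\end{cases}$$
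On one circle, $|\pi(z)-\pi(z')|\le2\lambda|z-z'|$. Hence $\rho^d$ is the maximum of a metric and a pseudometric. Since $d\ge1$, $\rho$ is a metric. Call the resulting space $X_j$.

On a circle of mass $m_c$, we have $p(z,u)=m_cu^d/(2\lambda)$ for $u^d<2\lambda$, and $p(z,u)=u^d$ otherwise. All types used below satisfy $m_c\ge\lambda^{1+\zeta}$ for large $n$. Thus $X_j$ is regular, and
$$d\,L_{X_j}(\ln t)=\ln\max\{t,2\lambda\}-\sum_cm_c\ln_+(m_c/t),\qquad t\le1. \tag{5.3}$$

Write $[x,y]$ for the unit mass at the type $(x,y)$. Define signed measures of total mass zero by
$$\begin{aligned}\Gamma_0&=\int\left([x,x]-\int[x,\alpha y]\,\omega_*(dy)\right)\frac{\omega(dx)}x,\\ \Gamma_j&=\int\bigl([1,y]-[1,\alpha y]\bigr)\,\omega_*(dy),\qquad1\le j<K.\end{aligned}$$
The required ratios are integers for large $n$, because $N$ and $\alpha$ are powers of 2. The total variations are $\mathcal O(N^2)$, and $\tau^aN^2\to0$. Add the same multiple of $[1,1]$ to the positive and negative parts of $\tau^a\Gamma_j$. This gives probability measures with
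$$\Pi_j^1-\Pi_j^0=\tau^a\Gamma_j.$$
To construct $X^i$, choose all types independently, using $\Pi_j^i$ in $X_j$. Give each of $X_0,\dots,X_{K-1}$ mass $1/K$, and put them at mutual distance 1. The union is regular, and
$$L_{X^i}(s)=\frac1K\sum_{j=0}^{K-1}L_{X_j}(s+\ln K).$$

**Assumption 1 of Lemma 3.** Take the difference of the means in (5.3) and sum over $j$. The contributions of the remaining circles cancel, and the other terms telescope. For $s_*\le s\le-\ln K$ and $t=Ke^s$, this gives
$$\mathsf EL_{X^1}(s)-\mathsf EL_{X^0}(s)=-\frac{\tau^a}{dK}\left(\int\ln_+\frac{x\lambda_0}t\,\omega(dx)-\int\ln_+\frac{y\lambda_K}t\,\omega_*(dy)\right).$$
The second integral is zero. In the first, use
$$\ln_+(v/t)=\ln v-\ln t+\ln_+(t/v) \tag{5.4}$$
and $\tau^a\ln_+(t/\tau)\le t^a/a$. The difference of the means is then $\varepsilon s+\mathrm{const}+\mathcal O(e^{as})$, where $\varepsilon=\tau^a/(dK)$.

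We must also control the fluctuations. By (5.4), up to a term independent of $t$, the fluctuation in (5.3) comes from $\sum_cm_c\ln_+(t/m_c)$. This sum vanishes for $t\le\lambda^{1+\zeta}$. For other $t\le1$, it is a linear combination of the type frequencies with coefficients $\mathcal O(\ln n)$.

There are $\mathcal O(N^2)$ types and $1/\lambda$ independent arcs. Thus the supremum over $t$ of the absolute fluctuation has mean at most
$$CN\sqrt\lambda\,\ln n=o(\lambda^{a(1+\zeta)}).$$
With probability tending to 1, the fluctuation is therefore at most $t^a$ for all $t\le1$ and all $j<K$.

This proves assumption 1 on $[s_*,-\ln K]$. It extends to $[-\ln K,0]$ with a larger constant, since all the functions $L_{X^i}$ vanish there.

**Assumption 2 of Lemma 3.** Generate a sample point by choosing its component $X_j$, its arc, its coordinate $z\in\mathbb T$, and finally its circle. The first three choices are independent of the types, and we condition on them.

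The distance matrix is then determined by the *configuration* in each arc. This specifies which points lie on the remaining circle and how the other points are partitioned by their circles. Configurations in different arcs are independent.

With probability tending to 1, each arc of $X_0$ receives at most $N$ points, and each other arc receives at most $K$. Indeed, the exceptional probability is at most
$$n(en\lambda_0/N)^N+Kn(n\lambda_1)^K\longrightarrow0.$$
Assume that these bounds hold.

Consider a configuration with $i_0$ points on the remaining circle and $i$ other points divided into $q$ classes. In an arc of type $(x,y)$, its probability is
$$(1-x)^{i_0}y^{i-q}\prod_{l=0}^{q-1}(x-ly). \tag{5.5}$$
Let $\mathbf p(x,y)$ be the vector of these probabilities. For $j\ge1$, the vector $\mathbf p(1,y)$ is a polynomial of degree less than $K$. Hence $\int\mathbf p\,d\Gamma_j=0$, and the two laws of the configuration coincide.

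Let $j=0$, and regard $y$ as a complex variable. When one point is added, (5.5) is multiplied by $1-x$, by $y$ in one of $q$ ways, or by $x-qy$. The absolute values of these factors sum to at most $1+2N|y|$. Thus $\|\mathbf p(x,y)\|_{\ell^1}\le e^2$ for $|y|\le N^{-2}$. Cauchy's estimates and the definition of $\omega_*$ give
$$\left\|\int\mathbf p(x,\alpha y)\,\omega_*(dy)-\mathbf p(x,0)\right\|_{\ell^1}\le C(N^2\alpha)^K.$$

The polynomial $\mathbf p(x,x)-\mathbf p(x,0)$ has degree at most $N$ and is divisible by $x^2$. Indeed, its entries vanish for $i\le1$ and contain the factor $x^i$ otherwise. Its integral against $\omega(dx)/x$ is therefore zero. Consequently,
$$\left\|\int\mathbf p\,d\Gamma_0\right\|_{\ell^1}\le CN^2(N^2\alpha)^K.$$
At most $n$ arcs are occupied. The two laws of the distance matrix thus differ in total variation by at most
$$o(1)+Cn\tau^aN^2(N^2\alpha)^K=o(1).$$

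Lemma 3 gives the lower bound $c\tau^{2a}\asymp(n\ln n)^{-2a}$. This completes the proof of Theorem 3. □
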